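# ADMM Without Restarts Converges at Rate Õ(1/k) on Gaussian Linear Programs from Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust alternating minimization (Robust-AM) for phase retrieval solves one least absolute deviation (LAD) program per step, in practice by the standard ADMM. We determine the convergence rate of this ADMM, with a fixed penalty and no restarts or averaging, up to logarithmic factors. We assume that the matrix is $m\times d$ Gaussian with $m$ proportional to $d$, and that the response depends on it through two fixed directions. The program must be nondegenerate at a noise scale $\sigma$, which also sets the penalty. With high probability, from every start within $O(\sigma)$ of the solution, the $k$th iterate is within $\sigma(\log m)^{O(1)}/k$ of the minimizer for all $k\le m$. For the worst such start and $k\le m/\log^3m$, restarting, anchoring and averaging gain at most a polylogarithmic factor. The rate is a nonlinear effect: very near the solution, halving the error can take order $m^2/\log^4m$ iterations. The results cover a step of Robust-AM from a fixed $O(\sigma)$-accurate estimate, under Gaussian noise and outliers that depend on the matrix only through the signal. They also cover Todd's Gaussian linear programs.

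## I. Introduction

In robust phase retrieval, a signal $x_\star\in\mathbb R^d$ is estimated from

$$b_i=\begin{cases}\xi_i+\sigma w_i,& i\in I_{\rm out},\\ |\langle a_i,x_\star\rangle|+\sigma w_i,& i\notin I_{\rm out},\end{cases}\qquad i=1,\dots,m,\tag{1}$$

where the $a_i$ are known, the $\xi_i$ are outliers and the $w_i$ are dense noise. Guaranteed methods include RobustPhaseMax [2], median truncation [3] and the prox-linear algorithm [4].

Kim and Lee [1] introduced Robust-AM, which alternates between estimating the missing signs and solving an LAD regression. Their fastest inner solver is the textbook alternating direction method of multipliers (ADMM) [5], which costs $O(md)$ per iteration after one factorization. They leave its convergence rate open, so their cost guarantees concern other solvers.

Existing theory gives only partial answers. General convex analysis bounds the objective gap of the last iterate by $O(k^{-1/2})$, with no rate for its distance to the solution [6]. On linear programs, convergence is eventually linear, with a constant that depends on the instance [7], [8]. Restarts improve the dependence on that constant quadratically [9], and the related primal-dual hybrid gradient method (PDHG) has a two-stage analysis [10]. The closest work on random instances is by Xiong [11]. On Todd's Gaussian model [12], restarted PDHG finds the optimal basis in $\tilde O(m^{2.5})$ iterations with any fixed success probability, and then gains a digit every $O(m)$ iterations.

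In this paper, we show that unmodified ADMM reaches distance $\epsilon\sigma$ in $\tilde O(1/\epsilon)$ iterations, down to $\epsilon=\tilde O(1/m)$. This holds under the Gaussian and nondegeneracy assumptions of Section III. It is sharp up to logarithms for the worst start, even if restarts are allowed. Table I compares the guarantees.

**Table I.** Guarantees for proportional dimensions.

| Method | Instances | Iterations to distance $\epsilon$ |
|---|---|---|
| ADMM [7], [8] | deterministic | instance-dependent |
| Restarted PDHG [11] | Todd's model | $\tilde O(m^{2.5})+O(m\log(1/\epsilon))$ |
| ADMM (this paper) | Todd's model; regular Gaussian LAD | $\tilde O(1/\epsilon)$ for $\epsilon\ge(\log m)^{O(1)}/m$ |

Linearization cannot explain this rate, because the linearized iteration has oscillations that survive for about $m^2$ steps. However, an oscillation loses energy whenever it pushes a coordinate across a kink of the objective. We prove that no trajectory can avoid the nearby kinks for long.

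Deducing decay from such an observability property is classical in control theory [13]. Our proof of observability uses the chaining argument of Rudelson and Vershynin [14], a Haar–Gaussian comparison in the style of Tropp [15], and the loop-equation method of Bourgade, Mody and Pain [16]. To describe the LAD solution we use Gordon's auxiliary problem [17]. Panahi [18] gave a related comparison for zeros of Gaussian processes.

**Notations:** We write $\ell=\log m$, $\|\cdot\|$ for the Euclidean norm, $P_E$ for the projection onto a subspace $E$, and $P_E^\perp=I-P_E$. The restriction of $y$ to an index set $I$ is $y_I$, padded with zeros when needed. A constant $\Lambda\ge2$ is fixed. An event holds *with high probability* (w.h.p.) if it fails with probability at most $m^{-K}$ for large $m$, for any prescribed $K$. The constants $C,\gamma>0$ and those in $\lesssim,\asymp$ depend only on $\Lambda$ and $K$.

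## II. Robust Alternating Minimization and ADMM

Let $A$ have rows $a_i^{\mathsf T}$. From an estimate $x_0$, Robust-AM computes

$$\hat x\in\arg\min_x\ \Phi(x):=\|c-Ax\|_1,\tag{2}$$

where $c_i=\operatorname{sign}(\langle a_i,x_0\rangle)b_i$. ADMM with penalty $1/\tau$ performs the updates

$$x^+=A^\dagger(y-\tau\phi),\quad y^+=c+\operatorname{soft}_\tau(Ax^++\tau\phi-c),\quad \phi^+=\phi+(Ax^+-y^+)/\tau .$$

Let $V=\operatorname{range}A$ and $P=P_V$, and let $\Pi$ be the projection onto $[-\tau,\tau]^m$. In the variable $z=c-Ax^+-\tau\phi$ we have $y^+=c-z+\Pi z$ and $\tau\phi^+=-\Pi z$. The method therefore takes the Douglas–Rachford form

$$z_{k+1}=\mathsf Tz_k,\qquad \mathsf Tz=z-P^\perp(z-\Pi z-c)-P\,\Pi z,$$

with estimate $x(z)=A^\dagger(c-z+2\Pi z)$. A fixed point is $z_\star=\hat r+\tau u$, where $\hat r=c-A\hat x$, $u\in\partial\|\hat r\|_1$ and $A^{\mathsf T}u=0$.

A *variant* of ADMM is any sequence with $z_{j+1}\in\operatorname{conv}\{z_i,\,2\mathsf Tz_i-z_i:i\le j\}$. This includes relaxation, averaging, Halpern anchoring, and restarts from any of these.

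More generally, let $\Pi$ project onto a product of closed intervals $K_i$, and let $V$ and $z_\star$ be arbitrary. Put

$$v(e)=\Pi(z_\star+e)-\Pi z_\star,\qquad r(e)=e-v(e),\qquad F(e)=P^\perp r(e)+Pv(e).$$

The error $e_k=z_k-z_\star$ follows

$$e_{k+1}=e_k-F(e_k).\tag{3}$$

The map $e-2F(e)=(2P-I)(r-v)$ is nonexpansive, so $\|F(e_k)\|$ is nonincreasing. With $D(e)=\langle r,v\rangle\ge0$ we have $\langle e,F\rangle=\|F\|^2+D$. Hence

$$\|e_k\|^2-\|e_{k+1}\|^2=\|F(e_k)\|^2+2D(e_k).\tag{4}$$

Let $B=\{i:z_{\star,i}\in\operatorname{int}K_i\}$ and $N=B^c$. The *margin* $\mu_i$ is the distance from $z_{\star,i}$ to the nearest endpoint of $K_i$. The *crossing vector* $\nu(e)=r(e)_B+v(e)_N$ vanishes in the coordinates that have not crossed an endpoint. It satisfies

$$r_iv_i\ge\mu_i|\nu_i|.\tag{5}$$

## III. Theoretical Results

We first consider (2) with a general response $c$.

**Assumption 1:** The matrix $A$ is standard Gaussian and $1/\Lambda\le d/m\le1-1/\Lambda$. After a fixed rotation of $\mathbb R^d$, we have $A=[G,W]$, where $G$ has two columns and $(G,c)$ is independent of $W$.

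**Assumption 2:** The scale $\sigma>0$ and the parameter $\tau\in[\sigma/\Lambda,\Lambda\sigma]$ are fixed.

Call (2) *regular* if it has a minimizer with exactly $d$ zero residuals, indexed by $B$, such that

$$\operatorname{dist}(c_B,\operatorname{range}G_B)\ge\sigma\sqrt m/\Lambda,\qquad \operatorname{dist}(A\hat x,\operatorname{range}G)\le\Lambda\sigma\sqrt m .$$

Informally, the fit absorbs noise of size $\sigma$.

**Theorem III.1.** *Under Assumptions 1 and 2, w.h.p. the following hold whenever (2) is regular.*

*(a) For every $z_0$ with $\|z_0-z_\star\|\le\Lambda\sigma\sqrt m$ and every $1\le k\le m$, ADMM satisfies*

$$\|x(z_k)-\hat x\|\lesssim\frac{\sigma\ell^{63}}k,\qquad \frac{\Phi(x(z_k))-\Phi(\hat x)}m\lesssim\frac{\sigma\ell^{63}}{k^{3/2}}.$$

*(b) For every $1\le k\le m/\ell^3$ there is such a $z_0$ from which every variant of ADMM has $\|x(z_k)-\hat x\|\gtrsim\sigma/(k\sqrt\ell)$.*

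*(c) There are $z_0\ne z_\star$ arbitrarily close to $z_\star$ from which ADMM has $\|z_k-z_\star\|\ge\|z_0-z_\star\|/2$ for all $k\le\gamma m^2/\ell^4$.*

We have not tried to reduce the exponent 63. The start in (a) may depend on all the data. Part (c) rules out a dimension-free linear rate.

**Corollary III.2.** *In (1), let $A$ and $w$ be independent and standard Gaussian, with $\sigma>0$ and $C_0d\le m\le\Lambda d$ for an absolute constant $C_0$. Let $I_{\rm out}$ be fixed with $|I_{\rm out}|\le m/4$. Let $\xi$ be any function of $Ax_\star$ and of randomness independent of $(A,w)$. Fix $x_0$ with $\min_\pm\|x_0\pm x_\star\|\le\Lambda\sigma$, and let Assumption 2 hold. Then w.h.p. the conclusions of Theorem III.1 hold for the Robust-AM step from $x_0$, and (a) applies to the warm start $z_0=c-Ax_0$.*

Theorem III.1 follows from a result on the general iteration (3), in which $z_\star$ and the intervals are deterministic.

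**Assumption 3:** Each $K_i$ has length at least $1/\Lambda$, all margins are positive, and $|B|=d\in[m/\Lambda,m-m/\Lambda]$. For $\Lambda\ell/m\le a\le1/\Lambda$, each of $B$ and $N$ contains between $am/\Lambda$ and $\Lambda am$ indices with $\mu_i\le a$.

**Assumption 4:** There are fixed orthogonal subspaces $\mathcal Y,\mathcal Y'$ whose sum $\mathcal S$ has dimension at most 4, with

$$\|y\|_\infty\le\Lambda\sqrt{\ell/m}\,\|y\|\ \text{ on }\mathcal S,\qquad \|y\|\le\Lambda\|y_B\|\ \text{ on }\mathcal Y,\qquad \|y\|\le\Lambda\|y_N\|\ \text{ on }\mathcal Y'.$$

The $d$-dimensional space $V$ is the sum of $\mathcal Y$ and a uniformly random subspace of $\mathcal S^\perp$.

**Theorem III.3.** *Under Assumptions 3 and 4, the following hold w.h.p.*

*(a) If $\|e_0\|\le\Lambda\sqrt m$ and $1\le k\le m$, then $\|e_k\|\lesssim\sqrt m\,\ell^{63}/k$ and $\|F(e_k)\|\lesssim\sqrt m\,\ell^{63}/k^{3/2}$.*

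*(b) For each $1\le k\le m/\ell^3$ there is $e_0$ with $\|e_0\|\le\sqrt m$ from which every variant has $\|e_k\|\ge\|P(r(e_k)-v(e_k))\|\gtrsim\sqrt{m/\ell}\,/k$.*

*(c) There are arbitrarily small $e_0\neq0$ for which (3) has $\|e_k\|\ge\|e_0\|/2$ for all $k\le\gamma m^2/\ell^4$.*

Theorem III.3 applies directly to Todd's model

$$\min\ \langle\hat s,x\rangle\quad\text{subject to}\quad Mx=M\hat x,\ x\ge0 .$$

Here $M$ is an $(m-d)\times m$ Gaussian matrix. Independently of $M$, the vectors $\hat x$ and $\hat s$ have complementary supports of sizes $m-d$ and $d$, with folded Gaussian entries. ADMM is (3) with $V=\ker M$, $K_i=(-\infty,0]$ and $z_\star=\hat x-\tau\hat s$. For $\tau\asymp1$ and proportional dimensions, Assumption 3 holds w.h.p. by Chernoff's bound, and Assumption 4 holds with $\mathcal S=\{0\}$. The start $z_0=0$ is covered.

## IV. Proof of Theorem III.3

For $\ell^3/m\le a\le\ell^{-3}$, let $J=\{i:\mu_i\le a\}$. Our first lemma shows that small dissipation forces the crossings, and the error on $J$, to be small on average over time.

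**Lemma IV.1.** *W.h.p. there is $\bar w$ with $\|\bar w\|\lesssim\ell\sqrt m$ such that, for all $e$,*

$$\|\nu(e)\|_1+\|e_J\|_1\le\langle\bar w,F(e)\rangle+C\ell^2\big(a^2m+D(e)/a\big).$$

*Proof:* See Section VII-A. ∎

### A. Reduction to a forced linear system

Let $V_0$ be a uniformly random $d$-dimensional subspace of $\mathbb R^m$, and put $P_0=P_{V_0}$. We may realize $V$ as $\mathcal Y\oplus P_{\mathcal S}^\perp(V_0\cap\mathcal Y^\perp)$. W.h.p. the angles between $\mathcal S$ and each of $V_0,V_0^\perp$ are bounded below.

Clearly $V\subset V_0+\mathcal S$. If $\beta\in V^\perp$, then $P_{\mathcal S}^\perp\beta$ is orthogonal to $V_0\cap\mathcal Y^\perp$. Hence also $V^\perp\subset V_0^\perp+\mathcal S$. Taking components along $V_0$ and $V_0^\perp$ defines a linear map $\Theta$ with

$$\|\Theta\|\lesssim1,\qquad \operatorname{range}(\Theta-I)\subset\mathcal S,\qquad \Theta P=P_0\Theta .$$

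We claim that

$$\|e\|\lesssim\|\Theta e\|+\|F(e)\|+\sqrt{\ell/m}\,\|\nu(e)\|_1.\tag{6}$$

First, $\|P_{\mathcal S}^\perp e\|\le\|\Theta e\|$. Let $y=P_{\mathcal Y}e$. Since $\|r-Pe\|=\|F\|$, we have $\|y_B-\nu_B\|\le\|\Theta e\|+\|F\|$. Taking the inner product with $y_B$ and using Assumption 4 bounds $\|y\|$ by the right side of (6). The same argument with $v$ and $N$ bounds $P_{\mathcal Y'}e$.

Let $\Sigma$ be diagonal, equal to $1$ on $N$ and $-1$ on $B$. Set

$$U=(2P_0-I)\Sigma,\qquad L=(I+U)/2 .$$

The matrix $U$ is orthogonal, so $\|e\|^2-\|Le\|^2=\|e-Le\|^2$. Applying $\Theta$ to (3) shows that $\tilde e_k=\Theta e_k$ obeys

$$\tilde e_{k+1}=L\tilde e_k-U\tilde\nu_k,\qquad \tilde\nu_k=(\Theta r(e_k))_B+(\Theta v(e_k))_N.\tag{7}$$

Let $\mathcal M$ be spanned by the restrictions of $\mathcal S$ to $B\cap J$, $B\setminus J$, $N\cap J$ and $N\setminus J$. Then $\dim\mathcal M\le16$ and $\Sigma\mathcal M=\mathcal M$. Both $\tilde\nu_k-\nu(e_k)$ and $(\tilde e_k-e_k)_J$ lie in $\mathcal M$.

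Put $s=m/\ell^9$. For a sequence $\nu=(\nu_k)_{0\le k<T}$, define

$$\|\nu\|^2=\sum_k\|\nu_k\|^2,\qquad \|\nu\|_*=\|\nu\|+s^{-1/2}\sum_k\min_{y\in\mathcal M}\|\nu_k-y\|_1 .$$

Its *response* is given by $f_0=0$ and $f_{k+1}=Lf_k-U\nu_k$. The response has energy

$$\mathcal E(\nu)=\|f_T\|^2+\sum_{k<T}\big(T^{-1}\|f_k\|^2+\|f_{k+1}-f_k\|^2\big).$$

**Lemma IV.2.** *Fix $T\le s$. W.h.p., for all sequences $\nu,\nu'$ and all vectors $e$,*

$$\|\nu\|^2\lesssim\mathcal E(\nu)+\|\nu\|_*^2/\ell,\qquad \mathcal E(\nu)\lesssim\|\nu\|_*^2,\tag{8}$$

$$\Big|\sum_{k<T}\langle\nu'_k,L^ke+f_k\rangle\Big|\lesssim\|\nu'\|_*\big(\|e\|+\|\nu\|_*\big).\tag{9}$$

**Lemma IV.3.** *Suppose that $T_0=\lceil\ell^2/a\rceil\le s$. W.h.p., for all $e$,*

$$\|e\|^2\lesssim\sum_{k<T_0}\big(\|(L^ke)_J\|^2+\|L^{k+1}e-L^ke\|^2\big).$$

*Proofs:* See Sections VII-B and VII-C. ∎

### B. The upper bound

Fix $\Delta\in[\ell^{46}/m,\Lambda]$ and put $R=\Delta\sqrt m$. We show that w.h.p. every trajectory with $\|e_0\|\le R$ reaches norm $R/2$ within $2\ell^{63}/\Delta$ steps. Take

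$$a=\Delta\ell^{-21},\qquad M=\lceil\ell^{12}\rceil,\qquad T=MT_0\le s .$$

*Step 1: a window with few crossings.* Let $k_*$ be the least multiple of $T$ that is at least $\Delta^2/a^3=\ell^{63}/\Delta$. Sum Lemma IV.1 over $k<k_*$. The terms $F(e_k)$ telescope, and $\sum_kD(e_k)\le R^2$ by (4). The total is therefore $O(\ell^2a^2mk_*)$. Some window of $T$ consecutive steps thus satisfies

$$\sum_k\big(\|\nu(e_k)\|_1+\|(e_k)_J\|_1\big)\le C\ell^2a^2mT\le C'\ell^{-5}\Delta m\le\sqrt s\,R.\tag{10}$$

Relabel time so that this window starts at $0$.

*Step 2: Euclidean bounds.* By (7), the response to $\tilde\nu$ is $\tilde e_k-L^k\tilde e_0$. Both terms have norm $O(R)$ at all times. For each, the squared increments sum to $O(R^2)$. Hence $\mathcal E(\tilde\nu)\lesssim R^2$. By (10) we have $\|\tilde\nu\|_*\le\|\tilde\nu\|+R$, so (8) gives $\|\tilde\nu\|_*\lesssim R$.

Next take $\nu'_k=(\tilde e_k)_J$. By (9) and (10), $\|\nu'\|^2\lesssim(\|\nu'\|+R)R$. It follows that

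$$\sum_{k<T}\|(\tilde e_k)_J\|^2\lesssim R^2.$$

*Step 3: a nearly unforced block.* Divide the window into $M$ blocks of length $T_0$. By averaging, on some block the restriction of $\tilde\nu$ has $*$-norm $O(R/\sqrt M)$, and

$$\sum_{k\in\text{block}}\big(\|(\tilde e_k)_J\|^2+\|F(e_k)\|^2\big)\lesssim R^2/M .$$

Let the block start at time $j$. Write $\tilde e_{j+k}=L^k\tilde e_j+f_k$, where $f$ is the response to the input on that block. By (8), the squared increments of $f$ sum to $O(R^2/M)$.

Any $\nu'$ supported on $J\times[0,T_0)$ has

$$\|\nu'\|_*\le\big(1+\sqrt{|J|T_0/s}\big)\|\nu'\|\lesssim\ell^{11/2}\|\nu'\|.$$

Thus (9) gives $\sum_{k<T_0}\|(f_k)_J\|^2\lesssim\ell^{11}R^2/M\le R^2/\ell$.

Lemma IV.3 now yields $\|\tilde e_j\|^2\lesssim R^2/\ell$. By (6) and (10), $\|e_j\|\lesssim R/\sqrt\ell$, which is below $R/2$ for large $m$.

Take a union bound over $\Delta=\Lambda2^{-i}$ and sum the halving times. This proves the bound on $\|e_k\|$. Monotonicity and (4) give $k\|F(e_k)\|^2\le2\|e_{\lceil k/2\rceil}\|^2$, which completes (a).

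### C. The lower bounds

Let $\ell^2/m\le a\le\gamma$. Let $X$ consist of the vectors in $\mathcal S^\perp$ supported on $\{i\in N:\mu_i>a\}$. It has codimension $O(am)$ in $\mathbb R^N$. By Lemma VI.1, it therefore contains a unit vector $w$ with $\|P_0^\perp w\|\lesssim a$.

Choose $w$ uniformly among the unit minimizers of $\|P_0^\perp w\|$ in $X$. By rotational invariance, $w$ is uniform on the sphere of $X$, so $\|w\|_\infty\lesssim\sqrt{\ell/m}$ w.h.p. For $\beta\in V^\perp$ we have $\langle w,\beta\rangle=\langle P_0^\perp w,\Theta\beta\rangle$. Hence $\|P^\perp w\|\lesssim a$.

For (b), take $a=\gamma/k$ and $e_0=\gamma a\sqrt{m/\ell}\,w$, with $\gamma$ small. No coordinate of $e_0$ crosses an endpoint, so $r(e_0)=e_0$ and $\|F(e_0)\|\le\|e_0\|/(8k)$. By nonexpansiveness and induction, every variant satisfies $\|e_j-e_0\|\le2j\|F(e_0)\|$. Since $r-v$ is 1-Lipschitz, it follows that $\|P(r(e_k)-v(e_k))\|\ge\|e_0\|/2$.

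For (c), take $a=\ell^2/m$ and $e_0=\epsilon w$ with $0<\epsilon<\min_i\mu_i$. No crossing ever occurs, so $D(e_k)=0$. Then (4) gives $\|e_k\|^2\ge(1-Cka^2)\|e_0\|^2$. ∎

## V. Proof of Theorem III.1 and Corollary III.2

In LAD, the solution depends on $V$. The next lemma describes this dependence.

Almost surely, all $d\times d$ minors of $A$ are nonzero, and no signed sum of $m-d+1$ rows lies in the span of the other rows. A regular program therefore has a unique optimal pair $(\hat x,u)$, with $|u_i|<1$ on $B$.

Put $n=d-2$ and write $\hat x=(t,x)\in\mathbb R^2\times\mathbb R^n$. Let $\mathcal G$ be the event that an optimal pair has $x\ne0$, exactly $d$ zero residuals, and $|u_i|<1$ on their index set $B$. Regularity implies $\mathcal G$ almost surely. On $\mathcal G$, define

$$\rho=\|x\|,\quad y=Wx/\rho,\quad Z=[G,y],\quad \kappa=\sqrt n/\|u\|,\quad g=y-\kappa u .$$

**Lemma V.1.** *Condition on $(G,c)$.*

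*(i) The law of $g$, restricted to $\mathcal G$, is at most $C\sqrt n$ times the standard Gaussian measure.*

*(ii) Given $(B,t,x,u,y)$, the law of $V$ has a density of $L^2$ norm at most $n$ with respect to the law in Assumption 4, where $\mathcal Y=\operatorname{range}Z$ and $\mathcal Y'=\operatorname{span}u$.*

*Proof:* See Section VII-D. ∎

Rescale so that $\sigma=1$. We verify that Assumptions 3 and 4 hold w.h.p. on the regular event, with a larger $\Lambda$.

We have $\kappa\asymp1$ because $m-d\le\|u\|^2\le m$. The singular values of $P^\perp_{\operatorname{range}G}W$ are of order $\sqrt m$ w.h.p., so regularity gives $\rho\asymp1$. Put $\theta_i=(c_i-G_it)/\rho$. Then

$$\theta_i-g_i=\hat r_i/\rho+\kappa u_i.$$

Consequently $B=\{i:|\theta_i-g_i|<\kappa\}$ and $\mu_i\asymp\big||\theta_i-g_i|-\kappa\big|$.

For a standard Gaussian $g$, let $\mathsf N(\theta,I)$ count the indices with $\theta_i-g_i\in I$. As $I$ ranges over intervals and $\theta$ over $\operatorname{range}[c,G]$, these conditions form a class of bounded VC dimension. The relative deviation inequality [19], whose symmetrization proof needs only independence, gives w.h.p. and uniformly

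$$\tfrac12\mathbb E\mathsf N-C\ell\le\mathsf N\le2\,\mathbb E\mathsf N+C\ell .$$

By Lemma V.1(i), the same holds for our $g$. Since $|B|=d$, at least $\gamma m$ indices have $|\theta_i|\le C$. An interval of small length $a$ adjacent to $\pm\kappa$ therefore has $\mathbb E\mathsf N\asymp am$. This proves Assumption 3.

W.h.p. the entries of $G$ and $g$, and hence of $Z$, are $O(\sqrt\ell)$. Also $\|Z\|\lesssim\sqrt m$. W.h.p. every $d$ rows of $G$ have least singular value $\gtrsim\sqrt m$, because few rows are nearly orthogonal to any one direction in $\mathbb R^2$. Regularity gives $\operatorname{dist}(y_B,\operatorname{range}G_B)\gtrsim\sqrt m$, so $Z_B$ also has least singular value $\gtrsim\sqrt m$. Finally, $Z^{\mathsf T}u=0$ and $|u_i|=1$ on $N$. These facts give the inequalities in Assumption 4.

By Lemma V.1(ii) and Cauchy–Schwarz, a failure probability $\delta$ in Theorem III.3 becomes at most $n\sqrt\delta$. Its conclusions therefore hold w.h.p. The claims on distances follow from

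$$A(x(z)-\hat x)=P(v-r).$$

For the objective, put $r'=z-\Pi z$. The residual of $x(z)$ is $r'-F$, and $A^{\mathsf T}u=0$. Hence

$$\Phi(x(z))-\Phi(\hat x)\le\|r'\|_1-\langle u,r'\rangle+2\|F\|_1\le D/\tau+2\|F\|_1\lesssim\sqrt m\,\|F\|,$$

where we used $D\le\|e\|\|F\|$. This proves Theorem III.1. ∎

*Proof of Corollary III.2:* Rotate so that $x_\star$ and $x_0$ lie in the first two coordinates. Then Assumption 1 holds. Given $(A,\xi)$, the vector $c$ is Gaussian with covariance $\sigma^2I$, so an optimal vertex almost surely has exactly $d$ zero residuals.

For each set $I$ of size $d$,

$$\mathbb P\big(\operatorname{dist}(c_I,\operatorname{range}G_I)\le\gamma\sigma\sqrt d\big)\le(C\gamma)^{d-2}.$$

A union bound over $I$, with $\gamma$ small, gives the first regularity inequality.

Choose the sign of $x_\star$ nearer to $x_0$, and put $h=\hat x-x_\star$. Uniform concentration of Gaussian $\ell_1$ norms [20, Lemma 2.1] and optimality give

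$$m\|h\|\lesssim\|(Ah)_{I_{\rm out}^c}\|_1-\|(Ah)_{I_{\rm out}}\|_1\le2\|(c-Ax_\star)_{I_{\rm out}^c}\|_1\le4\|A(x_0-x_\star)\|_1+2\sigma\|w\|_1.$$

Thus $\|h\|\lesssim\sigma$ w.h.p. This gives the second regularity inequality, and also $\|z_0-z_\star\|\lesssim\sigma\sqrt m$. ∎

## VI. Supporting Lemma

We recall the principal-angle decomposition of $V_0$. There are orthonormal bases $(p_j)$ of $\mathbb R^B$ and $(q_j)$ of $\mathbb R^N$ such that $V_0$ contains $q_j\cos\varphi_j+p_j\sin\varphi_j$ for $j\le\min(d,m-d)$. The matrix $U$ rotates the plane of $p_j,q_j$ by $2\varphi_j$ and equals $-1$ on the unpaired vectors.

By invariance, the two bases may be taken Haar distributed, independent of each other and of the angles. The variables $x_j=\tan\varphi_j$ have the Jacobi density [21, Theorem 3.3.4], which in these coordinates is

$$\pi(x)\propto\prod_{i<j}|x_i^2-x_j^2|\prod_j(1+x_j^2)^{-m/2}.$$

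Define

$$\psi(t)=\sum_{j,\pm}(t\pm ix_j)^{-1},\qquad \chi=\sum_j(1+x_j^2)^{-1}.$$

Since $\chi=\operatorname{tr}(P_0P_{\mathbb R^N})$, concentration gives $\chi\asymp m$ w.h.p.

**Lemma VI.1.** *There is a constant $t_0>0$ such that w.h.p., whenever $|t|\le2t_0$ and $\operatorname{Re}t\ge\ell^2/m$,*

$$|\psi(t)-2\sqrt{m\chi}|\lesssim m(|t|+1/\ell).\tag{11}$$

*If also $|t|\le t_0$, then $\sum_{j,\pm}|t\pm ix_j|^{-1}\lesssim m\ell$. For $\ell^2/m\le\eta\le t_0$, at least $\gamma m\eta$ of the $x_j$ are at most $C\eta$.*

*Proof:* Let $\eta=\operatorname{Re}t$ and $h(x)=x/(t^2+x^2)$. Direct calculation gives

$$Q:=\frac1\pi\sum_j\partial_j\big(h(x_j)\pi\big)=\frac{\psi^2}4-\sum_jh(x_j)^2-\frac{m(\chi-t\psi/2)}{1-t^2}.$$

We have $|h(x)|\le\frac12\sum_\pm|t\pm ix|^{-1}\le1/\eta$ and $\sum_{j,\pm}|t\pm ix_j|^{-2}=\operatorname{Re}\psi/\eta$. Since $m\eta\ge1$, it follows that

$$|\psi|^2\lesssim|Q|+m^2,\qquad \sum_j|h(x_j)\,\partial_jQ|\lesssim\frac{(|\psi|+m)|\psi|}{\eta^2}+\frac{|\psi|}{\eta^3}+\frac{m^2}\eta\lesssim\frac{|Q|+m^2}{\eta^2}.$$

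Integrate by parts against $Q^{p-1}\bar Q^p$. There are no boundary terms, because $h(0)=0$ and $\pi$ decays at infinity. We obtain

$$\mathbb E|Q|^{2p}\lesssim p\eta^{-2}\,\mathbb E\big[(|Q|+m^2)|Q|^{2p-2}\big].$$

Therefore $\|Q\|_{L^{2p}}\lesssim\sqrt p\,m/\eta+p/\eta^2$. Taking $p\asymp\ell$ and using a fine net in $t$ gives $|Q|\le m^2/\ell$ uniformly, w.h.p. Hence $\psi^2=4m\chi+O(m^2(|t|+1/\ell))$. Since $\operatorname{Re}\psi>0$, this proves (11).

For small $t_0$, (11) gives $\operatorname{Re}\psi\asymp m$. If $|t|\le t_0$ and $\eta\le\delta\le t_0$, the number of terms with $|t\pm ix_j|\le\delta$ is at most $4\delta\operatorname{Re}\psi(t+\delta)\lesssim m\delta$. The bound $O(m\delta)$ is trivial for larger $\delta$. Dyadic summation proves the second claim.

The same summation shows that the $x_j>C\eta$ contribute $O(m/C)$ to $\psi(\eta)\asymp m$. Each remaining $x_j$ contributes at most $2/\eta$, which proves the last claim. ∎

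## VII. Proofs of the Key Lemmas

### A. Proof of Lemma IV.1

Let $o_i=\pm1$ be the outward direction at the endpoint of $K_i$ nearest to $z_{\star,i}$. Always $o_iv_i\le\mu_i$. Also $-o_ir_i\le\mu_i$, unless the coordinate has passed the far endpoint, in which case $|v_i|\ge1/(2\Lambda)$. Hence

$$-o_iv_i\ge|v_i|-2\mu_i,\qquad o_ir_i\ge|r_i|-2\mu_i-Cr_iv_i.\tag{12}$$

Let $B'$ consist of the $p=\lceil C_1am\ell\rceil$ indices of $B$ with the smallest margins, where $C_1$ is a large constant. Put $I=B'\cup(J\cap N)$. Then $J\subset I$ and $\sum_{i\in I}\mu_i\lesssim\ell^2a^2m$. We construct $w\in V$ with

$$w_{B\setminus B'}=0,\qquad 1\le o_iw_i\le3\ \text{ on }I,\qquad \|w\|\lesssim\ell\sqrt m,\qquad \|w\|_\infty\lesssim\ell^{3/2}.\tag{13}$$

Realize $V$ as $\mathcal Y+P_{\mathcal Y'}^\perp E$, where $E$ is uniform of dimension $d-\dim\mathcal Y$. Let $X=\{w\perp\mathcal Y':w_{B\setminus B'}=0\}$. Then $E\cap X\subset V$ is a uniform subspace of $X$ of dimension $p-\dim\mathcal S$. Write it as the range of a standard Gaussian map $\Xi$ into $X$.

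Put $X_1=P_X\mathbb R^I$. For $y\in\mathbb R^I$, Assumption 4 gives

$$\|y-P_Xy\|\lesssim\sqrt{p\ell/m}\,\|y\|=o(\|y\|),\qquad \|y-P_Xy\|_\infty\lesssim\sqrt{\ell/m}\,\|y\|.$$

Thus some $\bar y\in X_1$ has $\bar y_I=2o_I$ and $\|\bar y\|\lesssim\sqrt p$. Set $\Xi_1=P_{X_1}\Xi$, $h=\Xi_1^\dagger\bar y$ and $w=\Xi h$.

The vector $\bar y-\Xi_1h$ is the projection of $\bar y$ onto a uniform subspace of $X_1$ of dimension $j=|J\cap N|+\dim\mathcal S\asymp am$. Its entries on $I$ are therefore $O(\sqrt{j\ell/p})$ w.h.p., which is at most $1$ for large $C_1$. Since $w_I=(\Xi_1h)_I$, the sign condition in (13) follows.

W.h.p. the least singular value of $\Xi_1$ is at least $\sqrt{|I|}-\sqrt{|I|-j}-C\sqrt\ell\gtrsim j/\sqrt p$. Hence $\|h\|\lesssim\ell$. Given $\Xi_1$, the vector $w-\Xi_1h$ is Gaussian with covariance at most $\|h\|^2$ times the identity. The entries of $\Xi_1h$ outside $I$ are $O(\sqrt{p\ell/m})$. This proves (13).

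Now $\langle w,F\rangle=\langle w,v\rangle$, and $\|v_{N\setminus J}\|_1\le D/a$ by (5). So (12) and (13) give

$$\|v_J\|_1\le-\langle w,F\rangle+C\ell^2(a^2m+D/a).$$

Exchange $(V,B,\mathcal Y)$ with $(V^\perp,N,\mathcal Y')$. The same construction gives $w'\in V^\perp$ with

$$\|r_J\|_1\le\langle w',F\rangle+C\ell^2(a^2m+D/a).$$

Finally, $\|\nu\|_1\le\|e_J\|_1+D/a$. Take $\bar w=2(w'-w)$. ∎

### B. Proof of Lemma IV.2

*Step 1: the transfer function.* Let $\vartheta=1+1/T$, $\lambda=\vartheta e^{i\omega}$ and $\hat\nu=\sum_k\nu_k\lambda^{-k}$. Continue the response past time $T$ with zero input. Then $\hat\nu-\hat f=H\hat\nu$, where

$$H=(\zeta+U)(\zeta-U)^{-1},\qquad \zeta=2\lambda-1 .$$

With $d\omega$ normalized, Parseval's identity gives

$$\sum_k\vartheta^{-2k}\langle\nu'_k,\nu_k-f_k\rangle=\int\hat\nu'^*H\hat\nu\,d\omega.\tag{14}$$

Taking norms in $2f_{k+1}-f_k=U(f_k-2\nu_k)$ yields

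$$\|f_{k+1}\|^2-\|f_k\|^2+\|f_{k+1}-f_k\|^2=2\langle\nu_k,\nu_k-f_k\rangle .$$

Summation by parts now shows that

$$\mathcal E(\nu)\asymp\int\hat\nu^*H\hat\nu\,d\omega.\tag{15}$$

The weights $\vartheta^{\pm k}$, for $k\le T$, change all our norms by bounded factors.

*Step 2: the mean.* Condition on angles that satisfy Lemma VI.1, and put $t=1-1/\lambda$. On the $j$th plane, $H$ acts by a normal matrix $H_j$ with equal diagonal entries and eigenvalues $t+(1-t^2)/(t\pm ix_j)$. On an unpaired vector it acts by $H_j=t$. The mean $\bar H$ over the two bases is therefore diagonal, with entries

$$t+\frac{(1-t^2)\psi(t)}{2d}\ \text{ on }B,\qquad t+\frac{(1-t^2)\psi(t)}{2(m-d)}\ \text{ on }N .$$

For $|t|\le t_0$ with $t_0$ small, (11) shows that these entries are bounded and have real parts $\gtrsim1$. For $|t|>t_0$, we have $|\zeta|^2=2|\lambda|^2+2|\lambda-1|^2-1\ge1+2t_0^2$. Then $H$ itself is bounded and has Hermitian part $\succeq\gamma I$. In both cases,

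$$\|\bar H\|\lesssim1,\qquad \operatorname{Re}\bar H\succeq\gamma I,\qquad \sum_j\|H_j\|\lesssim m\ell.\tag{16}$$

Moreover $\int\|H_j\|\,d\omega\lesssim\ell$, because the poles of $H_j$ in $\lambda$ are simple and lie in the closed unit disk.

*Step 3: the fluctuation.* We claim that w.h.p., for all $\nu,\nu'$,

$$\Big|\int\hat\nu'^*(H-\bar H)\hat\nu\,d\omega\Big|\lesssim\|\nu'\|_*\|\nu\|_*/\ell.\tag{17}$$

Let $g_j\in\mathbb R^m$ be independent standard Gaussian vectors. Realize $(p_j)$ through the polar decomposition $[g_{1,B},\dots,g_{d,B}]=[p_1,\dots,p_d]S$, and realize $(q_j)$ likewise. The factor $S$ is independent of the basis and is invariant in law under orthogonal conjugation. It satisfies $\mathbb ES_{11}\asymp\sqrt d$ and $\mathbb ES_{12}^2\le2$. Consequently,

$$\mathbb E[g_{j,B}\mid(p_i)]=\alpha p_j,\qquad \mathbb E[g_{j,B}g_{j,B}^{\mathsf T}-I\mid(p_i)]=\alpha'(p_jp_j^{\mathsf T}-I/d),$$

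with $\alpha\asymp\sqrt m$ and $\alpha'=\mathbb ES_{11}^2-\mathbb ES_{12}^2\asymp m$.

Apply Jensen's inequality and polarization to each of the four blocks of $H-\bar H$. It then suffices to prove $\|X\|_{L^p}\lesssim m/\ell$ for $p\asymp\ell$, where

$$X=\sup_{\|\nu\|_*\le1}\Big|\sum_j\int\kappa_j(\omega)\big(|\langle g_j,\hat\nu\rangle|^2-\|\hat\nu\|^2\big)d\omega\Big| .$$

Here $\nu$ may be complex, and the $\kappa_j$ are deterministic with $|\kappa_j|\le\|H_j\|$. Put

$$Y=\sup_{\|\nu\|_*\le1}\sum_j\int|\kappa_j|\,|\langle g_j,\hat\nu\rangle|^2d\omega,\qquad \|\nu\|_g=\max_{j,\omega}|\langle g_j,\hat\nu\rangle| .$$

Symmetrize $X$ with random signs. By Cauchy–Schwarz and $\int|\kappa_j|\lesssim\ell$, the resulting process has subgaussian increments in the metric $C\sqrt{\ell Y}\,\|\cdot\|_g$.

Call a sequence an *atom* if it is supported at one time and there equals a coordinate vector or a member of a fixed orthonormal basis of $\mathcal M$. For $y\in\mathcal M$, we have $\|y\|\le\|\nu_k\|+\|\nu_k-y\|_1$. Since $T\le s$, the unit ball of $\|\cdot\|_*$ lies in $C\sqrt s$ times the absolutely convex hull of the atoms.

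Let $K_g$ be the largest $g$-norm of an atom, so that $\|K_g\|_{L^{2p}}\lesssim\sqrt\ell$. Up to a constant factor, the maximum over $\omega$ is attained on a fixed grid of $O(T)$ points. Maurey's empirical method, as in [14], therefore bounds the log covering number of the hull at radius $\delta$ by $CK_g^2\ell^2/\delta^2$. The volume bound is $CmT\log(1+CK_g/\delta)$. Together they bound the entropy integral by $CK_g\ell^2$.

Dudley's inequality in $L^p$ now gives

$$\|X\|_{L^p}\lesssim\sqrt s\,\ell^3\,\|Y\|_{L^p}^{1/2}.$$

Using this estimate with $|\kappa_j|$ in place of $\kappa_j$, and then (16), gives

$$\|Y\|_{L^p}\lesssim m\ell+\sqrt s\,\ell^3\|Y\|_{L^p}^{1/2}.$$

Hence $\|Y\|_{L^p}\lesssim m\ell$ and $\|X\|_{L^p}\lesssim\sqrt{sm}\,\ell^{7/2}=m/\ell$. Markov's inequality proves (17).

*Step 4: conclusion.* Equations (14)–(17) give (8), and give (9) when $e=0$. For the remaining term, note that $L^{\mathsf T}=\Sigma L\Sigma$ and that $U$ commutes with $L$. Thus $\|\sum_k(L^{\mathsf T})^k\nu'_k\|$ equals $\|f_T\|$ for the input $(\Sigma\nu'_{T-1-k})_k$. By (8), this is $O(\|\nu'\|_*)$. ∎

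### C. Proof of Lemma IV.3

Let $X_i$ be the matrix of the quadratic form $e\mapsto\sum_{k<T_0}(L^ke)_i^2$. Apply (9) with $T=T_0$, $\nu=0$ and $\nu'$ supported on coordinate $i$. Such a $\nu'$ has $\|\nu'\|_*\le2\|\nu'\|$, so $\max_i\|X_i\|\lesssim1$ w.h.p.

This event and the law of $V_0$ are invariant under permutations within $B$ and within $N$. We may therefore condition on $V_0$ and regard $J\cap B$ and $J\cap N$ as independent uniform subsets of their given sizes.

The matrix of the form $\sum_{k<T_0}\|L^{k+1}e-L^ke\|^2$ is $X_0=I-(L^{T_0})^{\mathsf T}L^{T_0}$. Since $\|L^ke\|$ is nonincreasing,

$$\mathbb E\sum_{i\in J}X_i\succeq\gamma a\sum_{k<T_0}(L^k)^{\mathsf T}L^k\succeq\gamma\ell^2(I-X_0).$$

Adding $\lceil\gamma\ell^2\rceil$ deterministic copies of $X_0$ makes the expected sum at least $\gamma\ell^2I$.

We use the matrix Chernoff bound [22]. For independent positive semidefinite summands of norm at most $C$ with expected sum at least $\beta I$, the sum is at least $\beta I/2$ except with probability $me^{-\beta/(8C)}$. The bound also holds for sampling without replacement [23]. Thus, w.h.p.,

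$$\sum_{i\in J}X_i+\lceil\gamma\ell^2\rceil X_0\succeq\gamma\ell^2I/2,$$

which implies the lemma. ∎

### D. Proof of Lemma V.1

Fix $B$ and the signs $u_N$. Let $u_B$ range over the $n$-dimensional affine space $\{G^{\mathsf T}u=0\}$. Optimal pairs are the zeros of the Gaussian field

$$(t,x,u_B)\mapsto(G_Bt+W_Bx-c_B,\ W^{\mathsf T}u)$$

that satisfy the sign and box conditions. The field is nondegenerate for $x\ne0$. Its absolute Jacobian is $\det(A_B)^2/\det(G_B^{\mathsf T}G_B)^{1/2}$.

We use the weighted Kac–Rice formula [24, Chapter 6]. It states that the intensity of zeros is the density of the field at zero, times the conditional expectation of the weight multiplied by the absolute Jacobian.

*Part (ii).* Condition the Gaussian matrix on a zero and on $y$. Its remaining $n-1$ columns, along $x^\perp$, are independent with law $N(0,I-uu^{\mathsf T}/\|u\|^2)$. This gives the reference law for $V$. By the Kac–Rice formula, the true conditional law is this law reweighted by $\det(A_B)^2$.

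Under the reference law, $\det(A_B)^2$ is distributed as $\Gamma\|u\|^{-2}\prod_{j=1}^{n-1}\chi_j^2$, where the $\chi_j^2$ are independent chi-square variables and

$$\Gamma=\det(Z_B^{\mathsf T}Z_B)\big(\|u\|^2-\|P_{\operatorname{range}Z_B}^\perp u_B\|^2\big).$$

The normalized weight has second moment $\prod_{j<n}(1+2/j)\le n^2$. This proves (ii).

*Part (i).* Let $\phi_m$ be the standard Gaussian density, and interpret Dirac factors by the coarea formula. Integrate out the direction of $x$. With $y_B=(c_B-G_Bt)/\rho$, the intensity is

$$k_n\,\rho^{-3}\|u\|^{-n-1}\,\Gamma\,\phi_m(y)\,\delta(Z^{\mathsf T}u)\,dt\,d\rho\,du_B\,dy_N,\qquad k_n=\frac{|\mathbb S^{n-1}|\,(n-1)!}{(2\pi)^{(n-1)/2}} .$$

Insert $1=\int\|u\|\,\delta(\kappa\|u\|-\sqrt n)\,d\kappa$. Change variables from $(u_B,y_N)$ to $g=y-\kappa u$, so that $du_B\,dy_N=\kappa^{-d}dg$. Put

$$\Psi=(Z^{\mathsf T}u,\ \kappa\|u\|-\sqrt n).$$

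On $\{\Psi=0\}$ we have $\phi_m(y)=e^{n/2}\phi_m(g)$. The intensity becomes

$$k_n(e/n)^{n/2}\,\rho^{-3}\kappa^{-2}\,\Gamma\,\delta(\Psi)\,dt\,d\rho\,d\kappa\ \phi_m(g)\,dg.\tag{18}$$

At fixed $g$, put $\alpha=(dt,d\rho)/(\rho\kappa)$ and $\beta=d\kappa/\kappa$. Then $du_B=-Z_B\alpha-u_B\beta$, and

$$d(\kappa\|u\|)=\frac\kappa{\|u\|}\big(\langle u_B,du_B\rangle+\|u\|^2\beta\big),\qquad d\langle y,u\rangle=\langle y_B,du_B\rangle+\|u\|\,d(\kappa\|u\|).$$

One row operation and a Schur complement give

$$\Big|\det\frac{\partial\Psi}{\partial(t,\rho,\kappa)}\Big|=\frac1{(\rho\kappa)^3\|u\|}\left|\det\begin{bmatrix}Z_B^{\mathsf T}Z_B&Z_B^{\mathsf T}u_B\\u_B^{\mathsf T}Z_B&\|u_B\|^2-\|u\|^2\end{bmatrix}\right|=\frac\Gamma{\rho^3\kappa^2\sqrt n}.$$

Integrating (18) over $(t,\rho,\kappa)$ therefore gives $k_n(e/n)^{n/2}\sqrt n\,\phi_m(g)$ times the number of nonsingular zeros of $\Psi$ that satisfy the sign and box conditions. By Stirling's formula, the constant is $O(\sqrt n)$.

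It remains to show that each $g$ has at most one such zero over all choices of $(B,u_N)$. Every such zero satisfies the saddle-point conditions of Gordon's auxiliary problem

$$\min_{t,\ \rho\ge0}\ \max_{u\in[-1,1]^m}\ \langle u,c-Gt-\rho g\rangle-\rho\sqrt n\,\|u\| .$$

Indeed, the gradient in $u$ is the residual $c-Gt-\rho y$, and the gradient in $(t,\rho)$ is $-Z^{\mathsf T}u$. The objective is convex–concave, so its saddle points form a convex set.

The sign and box conditions are strict, so nearby saddle points solve $\Psi=0$ with the same $(B,u_N)$. A nonsingular zero is thus an isolated point of a convex set, and hence its only point. This proves (i). ∎

## VIII. Conclusion

On regular Gaussian LAD programs and on Todd's model, with proportional dimensions and a start at bounded normalized distance, fixed-penalty ADMM has error $\tilde O(1/k)$ for its first $m$ iterations. Up to $m/\log^3m$ iterations, restarts cannot improve this worst-start rate by more than logarithmic factors. The slow linear behavior appears only at higher accuracy.

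The logarithmic factor is large, and the lower bounds concern chosen starting points. For Robust-AM, Corollary III.2 requires dense noise and an estimate independent of the measurements. Later outer steps on the same data, and the varying penalty used in the experiments of [1], remain open.
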